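# Proof Notes on k-Systems: A Ratio Below k + 2 for Large k

Claude

*Autonomous unpublished manuscript*

Throughout, $f$ is non-negative and submodular, not necessarily monotone, with $f(\emptyset)=0$. The constraint $(\mathcal N,\mathcal I)$ is a $k$-system: any two bases of a set differ in size by a factor of at most $k$. Both are given by oracles, $f$ may be queried on any set, $k$ is known, and $O$ is an optimal solution.

**Theorem 1.** There are absolute constants $\delta>0$ and $k_0$ and a randomized polynomial-time algorithm that, for every $k\ge k_0$, returns $S\in\mathcal I$ with $\mathbb E f(S)\ge f(O)/(k+2-\delta)$.

**Theorem 2.** For every integer $k\ge 11$, no algorithm with polynomially many queries has ratio $k+\frac76-\frac3{2k}$. This number exceeds $k+1$.

The proof of Theorem 1 is by contradiction. It gives no numerical value for $\delta$ or $k_0$ and says nothing about small $k$.

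The source notes prove the ratio $(1+\sqrt k)^2$, as do Han et al. (arXiv:2106.07116). This is the best published polynomial-time ratio I know. Feldman, Harshaw and Karbasi (arXiv:2009.13998) obtain $k+2+1/k$ on the smaller class of $k$-extendible systems. They prove a lower bound of $k+1/2$ and ask whether the $\sqrt k$ term is necessary. Aggarwal (arXiv:2612.12415) goes below $k+2$ on parity and exchange systems, and proves a lower bound of $k+1$ for small-memory streaming. For monotone $f$, greedy has ratio $k+1$ (Fisher, Nemhauser and Wolsey), so Theorem 2 separates the monotone and non-monotone problems.

Several tools are borrowed:

- Lemma 1.1 combines Zinkevich's online gradient descent with Blackwell's separation argument, as in work on multiaccuracy.
- Lemma 1.2 is in the spirit of Carr and Vempala's decomposition.
- Optimizing an averaged objective goes back to Filmus and Ward.
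- Valuing exchanges in insertion order follows Chakrabarti–Kale and Chekuri–Gupta–Quanrud.
- Section 5 uses the indistinguishability method of Feige, Mirrokni and Vondrák.

## 1 Randomized + Fractional Guide + k-System

**Algorithm 1: GuidedSearch**

**Input:** a constant $j$ and the instance

1. Form the library of all procedures and tests of Sections 2–4 whose parameters are fractions with numerator and denominator at most $j$.
2. Compute the list of Lemma 1.1 for these tests.
3. Run every procedure polynomially many times on every vector $y$ in the list.
4. **Return** the best set found.

**Definition.** Delete dependent singletons, and put $n=|\mathcal N|$ and $t=1/k$. We may assume $k\le n$. In the analysis $f(O)=1$, so $0\le f\le n$. A *test* is a randomized polynomial-time procedure that maps $y\in[0,1]^{\mathcal N}$ to a vector $v$ with polynomially bounded entries. It has no access to $O$.

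**Lemma 1.1.** For a constant number of tests, one can compute a list of vectors in polynomial time with the following property. With probability at least $1-t^3$, some distribution of $y$ on the list satisfies, for every test,
$$\Big|\mathbb E\sum_{o\in O}v_o-\mathbb E\sum_e y_ev_e\Big|\le t^3 .$$

*Proof.* Estimate the mean $\bar v^i(y)$ of test $i$ by sampling, and let $r_i(y)=\bar v^i(y)\cdot(\mathbf 1_O-y)$. For each $\mu$ in a fine net of the unit sphere, iterate $y\leftarrow y+\varepsilon\sum_i\mu_i\bar v^i(y)$, clipped to the cube, and list all iterates.

A step lowers $\|y-\mathbf 1_O\|^2$ by at least $2\varepsilon\,\mu\cdot r(y)-\varepsilon^2\mathrm{poly}(n)$. With a small inverse polynomial $\varepsilon$, one of polynomially many iterates therefore has $\mu\cdot r(y)\le t^3/4$. Hence no hyperplane separates the convex hull of the vectors $r(y)$ from the ball of radius $t^3/2$ about the origin. □

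Suppose Theorem 1 is false. Then for each $j$, Algorithm 1 misses the ratio $k+2-1/j$ on some instance with $k\ge j$. So there is a random $y$ as in Lemma 1.1 on which every procedure in the library has
$$\mathbb E f(S)\le t-2t^2+o(t^2).\tag1$$
Sections 2–4 refute (1). They use the following conventions.

- The symbol $o(\cdot)$ refers to $j\to\infty$, and $\mathcal O(\cdot)$ hides absolute constants. A parameter tends to a limit *slowly* if the estimates already proved for each fixed value remain valid along it.
- Write $\langle v\rangle_A=\mathbb E\sum_{e\in A}y_ev_e$, omitting $A$ when $A=\mathcal N$. When $A$ and $v$ are computed without $O$, we pass freely between $\langle v\rangle_A$ and $\mathbb E\sum_{o\in O\cap A}v_o$. These passages are the tests.
- A random set has *rate* $r$ if, given $y$, it contains each $e$ with probability at most $rty_e$.
- Expectations inside a procedure are replaced by means over one polynomial-size sample. By Hoeffding's inequality, this sample is accurate for all $2^{\mathcal O(n\log n)}$ arguments at once. It also preserves submodularity. We suppress the resulting inverse polynomial errors.

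Let $F$ be non-negative and submodular, and let $T$ contain each element with probability at most $p$. Lemma 2.2 of Buchbinder, Feldman, Naor and Schwartz (SODA 2014) gives
$$\mathbb E F(A\cup T)\ge(1-p)F(A).\tag2$$
Write $x^\pm=\max(\pm x,0)$. Adding all elements of negative marginal value to $A$ shows
$$\sum_eF(e|A)^-\le F(A).\tag3$$

**Definition.** In a *sweep*, each element has a priority $p_e$ that can only fall until $e$ is inserted. A threshold $\tau$ decreases continuously from a large value. An element $e$ is *addable* if $\tau>0$, $e\notin S$ and $S+e\in\mathcal I$. Whenever an addable element has $p_e\ge\tau$, it is inserted.

Let $\beta_e$ be the measure of the positive thresholds at which $e$ is not addable. At each such threshold at most $k|S|$ elements of $O$ are not addable, because $S$ is a base of its union with them. Integrating,
$$\langle\beta\rangle\le k\,\mathbb E[\text{sum of the insertion thresholds}].\tag4$$
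If $e$ is never inserted, let $p_e^\infty$ be its final priority and $\sigma_e=\beta_e-p_e^\infty$. This *slack* is the measure of the thresholds above $p_e^\infty$, negative ones included, at which $e$ is not addable. For other elements put $\sigma_e=0$.

**Lemma 1.2.** Let a procedure take $y$ and prices $\lambda\ge0$, and never output an element whose price exceeds a polynomial bound. For $\eta>0$, one can sample $\lambda$ in polynomial time so that the output $S$ has rate $1+\eta$ and $\mathbb E\lambda(S)\ge(1+\eta)t\langle\lambda\rangle$.

*Proof.* Start at $\lambda=0$ and repeatedly run the procedure. After each run set $\lambda\leftarrow(\lambda+\varepsilon(\mathbf 1_S-(1+\eta)ty))^+$. Use the prices of a uniformly random round. The prices stay bounded, so telescoping each coordinate gives the rate. Telescoping $\|\lambda\|^2$ gives the second claim. □

## 2 Smoothed Greedy + Near-Tight Instances

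**Definition.** Let $z_e=y_e/(k-y_e)$. Each element arrives at an independent exponential time of intensity $z_e$, and $X_s$ is the set that has arrived by time $s$. Arrival sets used in different roles are independent given $y$.

Let $\rho$ be exponential with mean 1. For fixed $y$ and $\bar F(T)=\mathbb EF(T\cup X_{\omega\rho})$, integration by parts gives
$$\bar F(T)-F(T)=\omega\sum_ez_e\bar F(e|T).\tag5$$
Put $\psi(s)=\mathbb Ef(X_s)$ and $h(s)=\langle f(\cdot|X_s)\rangle$.

**Lemma 2.1.** For fixed $s>0$, we have $\psi(s)=st+o(t)$ and $h(s)=1-2st+o(t)$. Both also hold on average over $s=r+r'\rho$. Moreover $\langle y\,f(\cdot|X_\rho)^+\rangle=o(1)$.

*Proof.* Let $\Phi(T)=\mathbb Ef(T\cup X_\rho)$ and $\phi_e=\Phi(e|\emptyset)$. Run a sweep with priorities $\Phi(e|S)/(k-y_e)$. Moving the inserted elements to the right side of (4) gives
$$\mathbb E\sum_ez_e\Phi(e|S)^+\le\mathbb E\Phi(S|\emptyset).$$
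Applying (5) at $S$ and at $\emptyset$,
$$\mathbb Ef(S)\ge\mathbb E\sum_ez_e\phi_e^+\ge t\langle\phi^+\rangle+t^2\langle y\phi^+\rangle .$$
In particular $\mathbb E\psi(\rho)=\mathbb E\sum z_e\phi_e\le t$. Subadditivity and (2) then give $\psi(s)=\mathcal O((1+s)t)$.

For rational $s$, and on average over $s=r+r'\rho$, inequality (2) gives
$$h(s)\ge\mathbb Ef(O\cup X_s)-\psi(s)\ge1-\tfrac{s}{k-1}-\psi(s).$$
By (3), on bounded intervals $h$ is non-increasing up to $o(t)$, and $\psi'\ge(1-o(1))t$. Together with $\mathbb E\psi(\rho)\le t$, this forces $\psi(s)=st+o(t)$. Hence $h(s)\ge1-2st-o(t)$, also on average.

On the other hand, (1) gives
$$\mathbb Eh(\rho)=\langle\phi\rangle\le1-2t-t\langle y\phi^+\rangle+o(t).$$
So the lower bound on $h$ is tight, and $\langle y\phi^+\rangle=o(1)$. The last claim follows from (3). □

**Definition.** Fix $\omega\in(0,1/4]$ and let $s_0\to0$ slowly. Put
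$$f_0(T)=\mathbb Ef(T\cup X_{s_0}),\qquad g(T)=\mathbb Ef_0(T\cup X_{\omega\rho}),\qquad w_e=g(e|\emptyset).$$
Submodularity gives $f(S)\ge f_0(S|\emptyset)$ and $f(S)\ge g(S|\emptyset)$.

The *drop* of $e$ is $\Delta_e(T)=w_e-g(e|T)$ for $e\notin T$, and $0$ for $e\in T$. Put
$$D(T)=w(T)-g(T|\emptyset),\qquad d_e=\sum_{e'\ne e}z_{e'}\Delta_e(\{e'\}).$$
The function $D$ is monotone and supermodular. To *expand* $D(T)$ in an order $\prec$ is to write it as $\sum_{e\in T}\Delta_e(T_{\prec e})$.

Lemma 2.1 gives $\langle yw^+\rangle=o(1)$. Let $\eta\to0$ slowly, with $\langle yw^+\rangle=o(\eta^8)$ and $t=o(\eta^4)$. Put
$$U=\{e:y_e>\eta^4\},\qquad L=\mathcal N\setminus U,\qquad \xi=t/\eta^4 .$$
Write $O_U=O\cap U$ and $X_s^U=X_s\cap U$, and likewise for $L$.

We have $\mathbb Eg(\emptyset)=\omega t+o(t)$ and $\mathbb Eg(O)\ge1-\omega t-o(t)$. Also $\omega d_e=f_0(e|\emptyset)-(1+\omega z_e)w_e$ by (5). With Lemma 2.1 and (3), these give
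$$\begin{gathered}\langle w\rangle=1-2\omega t+o(t),\quad\langle w^-\rangle=\mathcal O(t),\quad\langle w^+\rangle_U=o(\eta^4),\quad\langle d\rangle=2t+o(t),\\ \mathbb ED(O)=o(t),\quad\langle\Delta(X_s)\rangle=2st+o(t),\quad\mathbb ED(X_s)=s^2t^2+o(t^2).\end{gathered}\tag6$$
For $T$ of bounded rate, $\langle|w|\rangle_T=o(t)$. So elements that a run has inserted can be omitted from sums of weights.

If, given $y$ and $A$, each element lies in $T$ with probability at most $p$, then (2) gives
$$\mathbb ED(A\cup T)\le\mathbb ED(A)+\mathbb Ew^+(T)+p\,\mathbb Eg(A).\tag7$$
In particular, let $T$ have bounded rate, with $T\cap U$ of rate $r$. Then
$$\mathbb ED(O\cup T)\le rt+\mathbb Ew^+(T\cap L)+o(t),\qquad\mathbb ED(O_U\cup T)\le\mathbb Ew^+(T\cap L)+o(t).\tag8$$
Here $\mathbb Ew^+(T\cap L)\le r't+o(t)$ if $T\cap L$ has rate $r'$.

Finally, apply (5) to $f_0(e|\cdot)$. For $e\notin T$ we get
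$$\sum_{e'\ne e}z_{e'}\big(\Delta_e(T+e')-\Delta_e(T)\big)\le d_e+\tfrac2\omega\Delta_e(T).\tag9$$
Integrating, $\mathbb E\Delta_e(T\cup X_r-e)\le\exp(2r/\omega)(\Delta_e(T)+rd_e)$.

**Lemma 2.2.** Let $s>0$ be fixed, let $\epsilon\to0$ slowly, and put $X=X_\epsilon$.

(a) $\mathbb ED(O_U\cup X_s^U)=o(t)$ and $\mathbb ED(O_L\cup X_s^L)=o(t)$.

(b) $\langle\Delta(X_s^L)\rangle_U=st+o(t)$.

(c) The number $\hat d_e=\epsilon^{-1}\mathbb E[\Delta_e(X-e)\mid y]$ satisfies $\langle|\hat d-d|\rangle=o(t)$. Also $\langle d\rangle_U=t+o(t)$ and $\langle(d-tw^+)^+\rangle_L=o(t)$.

*Proof.* Let $m(r)=\mathbb ED(O_U\cup X_r^L)$. Letting $L$ arrive before $U$,
$$s^2t+o(t)=\int_0^s\Big(\langle\Delta(X_r^L)\rangle_L+\langle\Delta(X_s^L\cup X_r^U)\rangle_U\Big)dr .$$
The first term is at most $\mathbb ED(O\cup X_r^L)-m(r)\le rt-m(r)+o(t)$. By (7), the second is at most $m(s)+o(t)$, and $m(s)-m(r)\le(s-r)t+o(t)$.

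The integrand is thus at most $st+o(t)$, so these bounds are tight for almost all $r$. Hence $m(s)=st+o(t)$, and the second term is $st+o(t)$ for each fixed $r>0$. Letting $r\to0$ and using the integrated form of (9) proves (b).

The first claim of (a) is (8). The second follows from supermodularity:
$$D(O_L\cup X_s^L)\le D(O\cup X_s^L)+D(X_s^L)-D(O_U\cup X_s^L).$$

By (9), $\hat d\le(1+o(1))d$. By (6), the two have the same total up to $o(t)$, so $\langle|\hat d-d|\rangle=o(t)$. Let $F\subseteq L$ depend only on $y$. Part (a) and (7) give
$$\langle\Delta(X)\rangle_F\le\mathbb ED((O\cap F)\cup X)\le\epsilon t\langle w^+\rangle_F+o(\epsilon t).$$
Also $\langle\Delta(X)\rangle_U\le\epsilon t+o(\epsilon t)$ by (8). Since $\langle d\rangle=2t+o(t)$, this proves (c). □

**Definition.** Fix $\kappa\in(0,1/2)$. For $u\in U$, let $\theta_u$ be the least $\theta\ge0$ with
$$\mathbb E\big[\Delta_u\big(X^U\cup\{c\in X^L:w_c\le\theta\}-u\big)\mid y\big]\ge(1-\kappa)\epsilon d_u .$$
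Put $\theta_u=0$ if there is none. Lemma 2.2(c) and (8) give $\langle d\rangle_{\{u:\theta_u=0\}}=o(t)$.

**Lemma 2.3.** Let $\{A,B\}=\{U,L\}$. Let $B'\subseteq B$ and an order $\prec$ be computed without $O$, independently of $X$ given $y$. Then
$$\epsilon t\,\big\langle\Delta_e\big((X-e)\cup(O\cap B')_{\prec e}\big)\big\rangle_A\ge\big\langle\Delta_e\big(X^B\cup X^A_{\succ e}-e\big)\big\rangle_{B'}-o(\epsilon t).$$

*Proof.* Start from $X$ and go through the order, deleting the elements of $X^A$ and adding those of $O\cap B'$. Adding $o$ raises $D$ by at least $\Delta_o(X^B\cup X^A_{\succ o})$. Deleting $e$ lowers it by at most $\Delta_e((X-e)\cup(O\cap B')_{\prec e})$. The final value has expectation $o(\epsilon t)$ by Lemma 2.2(a). Now take expectations, using $\Pr[e\in X\mid y]=(1+o(1))\epsilon ty_e$. □

**Lemma 2.4.** Let $X'$ be an arrival set of rate $o(1)$. For $c\in L$, let $U_c\subseteq U$ depend only on $y$ and $X'$, and suppose that $\Delta_c^*=\Delta_c((X'-c)\cup(O\cap U_c))$ satisfies $\langle\Delta^*\rangle_L\ge1-\kappa-o(1)$. Let $T$ and $Y$ have rates $\mathcal O(1)$ and $o(1)$, and be independent of $X'$ given $y$.

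Expand $D(O_U\cup T\cup X'\cup Y)$ in an order that begins with $X'\cup Y\cup(T\cap U)$ and puts each remaining $c\in T$ after $O\cap U_c$. Then the remaining elements of $O_U$ contribute $\mathcal O(\kappa t)+o(t)$ in expectation. This also holds with $\kappa=0$.

*Proof.* By (8), the expected total is at most $\mathbb Ew^+(T\cap L)+o(t)$. Each remaining $c\in T$ contributes at least $w_c^+-(w_c-\Delta_c^*)^+$. It therefore suffices to show $\langle(w-\Delta^*)^+\rangle_L\le\kappa+o(1)$. The hypothesis gives this for $w-\Delta^*$ itself. By (3), its negative part totals $\mathcal O(\mathbb Eg(X'\cup O_U))=o(1)$. □

Order all elements by decreasing $\theta_u$ or $w_c$, with $U$ first in ties. Lemma 2.3 with $A=L$ and $B'=U$ verifies the hypothesis of Lemma 2.4 for $X'=X$ and $U_c=\{u:\theta_u\ge w_c\}$. With $T_u=T\cap(U\cup\{c:w_c>\theta_u\})$, we obtain
$$\langle\Delta_u(Y\cup T_u)\rangle_U=\mathcal O(\kappa t)+o(t).\tag{10}$$

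## 3 Insertion-Only + Prices + k-System

**Algorithm 2: InsertionSweep**

**Input:** $y$, prices $\lambda$, and fixed $a,b,\kappa\in(0,1/2)$

1. Run a sweep with $p_e=g(e|S)-\lambda_e$, with the following extra insertions.
2. *Trials.* Draw $C=X_a^L$. Each $c\in C$ with $w_c>0$ draws $\upsilon$ uniformly from $[0,1]$. At the first threshold with $p_c\ge\tau-\upsilon btw_c$, insert $c$ if it is addable.
3. *Offers.* For each $u\in U$ with $\theta_u>0$, take the first threshold $\tau\le(1-\xi)\theta_u$ with $p_u\ge\tau-\kappa d_u/4$. If $u$ is addable then, insert it with probability $ty_u/2$.
4. **Return** $S$.

**Definition.** Let $\nu_c$ be the probability that the trial of $c$ fails, conditional on $c\in C$ and on the input. Before its trial, the run does not depend on whether $c\in C$. As $\upsilon$ varies, the trial thresholds cover a set of measure $btw_c$ above $p_c^\infty$. Comparing with the run in which $c\notin C$ gives
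$$bt\langle w^+\nu\rangle_L\le(1+o(1))\langle\sigma\rangle+o(t).\tag{11}$$
With $X$ independent of the run, put
$$\Gamma=\langle\beta+\lambda-w\rangle+\mathbb ED(O\cup S\cup X).$$

If $S$ has bounded rate, then (4) and (8) give $k\mathbb E[g(S|\emptyset)-\lambda(S)]\ge\langle w-\lambda\rangle-\mathcal O(t)$. For prices from Lemma 1.2, a bound of this form together with (1) implies
$$\langle\lambda\rangle=\mathcal O(t/\eta).\tag{12}$$

**Lemma 3.1.** Suppose that $S$ has rate 3 and that (12) holds.

(a) $\langle\sigma\rangle\le\Gamma+o(t)$.

(b) $k\mathbb E[g(S|\emptyset)-\lambda(S)]\ge\langle\beta\rangle-abt-\Gamma/4-o(t)$.

(c) Some random $Z\subseteq U\setminus S$ satisfies, up to $o(t)$,
$$\langle d\rangle_{U\setminus Z}=\mathcal O(\Gamma/\kappa),\qquad\langle(\theta+\lambda-w)^+\rangle_Z=\mathcal O(\Gamma),\qquad\langle\Delta(S)\rangle_Z=\mathcal O(\Gamma+\kappa t).$$

*Proof.* For $e\notin S$, we have $\beta_e+\lambda_e-w_e=\sigma_e-\Delta_e(S)$. Since $\sum_{o\in O}\Delta_o(S)\le D(O\cup S)$, part (a) follows.

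Let $A$ be the set of $u$ that are addable at their offer, and let $F=\{c\in L:\beta_c\le(1-\xi)w_c\}$. Every $c\in F\setminus S$ has $\xi w_c\le\lambda_c+\Delta_c(S)$. Hence $\langle w^+\rangle_F=o(1)$, and $\langle d\rangle_F=o(t)$ by Lemma 2.2(c).

Order $U\setminus A$ first and the rest by decreasing $w_c$ or $\theta_u$, with $L$ first in ties. Expanding $D(X)$ in the reverse order and using (6),
$$\langle\Delta_e(X_{\succ e})\rangle=\epsilon t+o(\epsilon t).$$
By minimality of $\theta_u$, the terms of $U$ total at most $\epsilon t-\kappa\epsilon\langle d\rangle_A+o(\epsilon t)$. The terms of $F$ total $o(\epsilon t)$. Apply Lemma 2.3 with $B'=L\setminus F$. The elements of $U\setminus A$ contribute negligibly to its left side, so
$$\big\langle\Delta_u\big((X-u)\cup(O\cap B')_{\prec u}\big)\big\rangle_A\ge k\kappa\langle d\rangle_A-o(1).$$

Now expand $D(O\cup S\cup X)$ with $X$ first, and the other elements in the order in which they stop being addable. Put an inserted element before those it blocks. Each $o\in O\setminus(S\cup X)$ contributes at least $(w_o-\lambda_o-\beta_o)^+$.

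The set blocked at the offer of $u\in A$ contains $B'_{\prec u}$, and it is determined before the coin of $u$ is tossed. So the accepted offers contribute at least $(1-o(1))t/2$ times the last display. Therefore
$$\Gamma\ge\tfrac\kappa2\langle d\rangle_A-o(t).$$
Trials lose at most $abt^2+o(t^2)$ against their thresholds, and offers lose at most $\kappa t\langle d\rangle_A/8$. With (4), this proves (b).

Let $Z=\{u\in U\setminus S:\theta_u>0,\ \beta_u\ge(1-\xi)\theta_u\}$. Consider $u\notin Z\cup S\cup A$ with $\theta_u>0$. Its offer came below $(1-\xi)\theta_u$, at a moment when $p_u=\tau-\kappa d_u/4$, and it was not addable. Thus $\sigma_u\ge\kappa d_u/4$, which gives the first bound of (c).

For $u\in Z$,
$$(1-\xi)\theta_u\le\beta_u\le\sigma_u+w_u-\lambda_u .$$
Since $\xi\langle w^+\rangle_U=o(t)$, we get $\xi\langle\theta\rangle_Z=\mathcal O(\Gamma)+o(t)$, and the second bound follows.

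At threshold $(1+\xi)\theta_u$, the solution lies in the set $T_u$ of (10) with $T=S$. At that moment $p_u\le\beta_u+2\xi\theta_u$. Hence $\Delta_u(S)\le\Delta_u(T_u)+\sigma_u+2\xi\theta_u$, and (10) gives the third bound. □

**Lemma 3.2.** For fixed $a$ and $K$, we have $\langle\min(\Delta(X_a^L),Kd)\rangle_U=\mathcal O(a^2t)+o(t)$.

*Proof.* Run Algorithm 2 with the prices of Lemma 1.2. Put $R=\langle\beta+\lambda-w\rangle+2t$. Then $\Gamma\le R+o(t)$ by (8), and $\langle\Delta(S)\rangle\ge2t-R-o(t)$. By (5),
$$f(S)\ge f_0(S|\emptyset)=g(S|\emptyset)+\omega\sum_ez_e\big(w_e-g(e|S)\big).$$
Combine this with Lemma 3.1(b), Lemma 1.2 and (6):
$$k\mathbb Ef(S)\ge1-2t+(1-\omega)R-abt-\Gamma/4-o(t).$$
So (1) gives $R,\Gamma\le2abt+o(t)$.

By (11), $\mathbb Ew^+(C\setminus S)\le2a^2t+o(t)$. Hence $\mathbb ED(O\cup S\cup C)\le2t+2a^2t+o(t)$ by (8). Expand this in the order $S,O_L,C,O_U$, and subtract the lower bound on $\langle\Delta(S)\rangle$. The result is
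$$\langle\Delta(S\cup C)-\Delta(S)\rangle_U\le2a^2t+2abt+o(t).$$
By Lemma 3.1(c), the quantity in the statement is at most $\mathcal O(a^2+ab+\kappa+Kab/\kappa)t+o(t)$. It does not depend on $b$ or $\kappa$. Let $b\to0$, and then $\kappa\to0$. □

**Definition.** Let $a_1\to0$ and $K\to\infty$ slowly, and put $X^*=X^L_{a_1}$. Lemmas 2.2(b) and 3.2 give
$$\langle\Delta(X^*)\rangle_U=(1+o(1))a_1t,\qquad\langle\min(\Delta(X^*),2Kd)\rangle_U=o(a_1t).\tag{13}$$
Thus the drops on $U$ are rare and large.

**Lemma 3.3.** Let $T$ have bounded rate, and put $Z=\{u\in U:\Delta_u(X^*\cup(T\cap L))\le Kd_u\}$. Then $\langle d\rangle_{U\setminus Z}=o(t)$ and $\langle\Delta(T)\rangle_Z=o(t)$.

*Proof.* The first claim follows from (8) and Markov's inequality.

Let $Q=\{o\in O_U:\Delta_o(X^*)>Kd_o\}$. By (13), $\mathbb ED(Q\cup X^*)\ge(1-o(1))a_1t$. Expand this with $Q$ first, using $\mathbb ED(Q)=o(a_1t)$. We get
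$$\mathbb E\sum_{c\in X^*}\Delta_c(Q\cup X^*-c)\ge(1-o(1))a_1t .$$
Condition on $c\in X^*$ in each term. This verifies the hypothesis of Lemma 2.4 with $\kappa=0$, $X'=X^*$ and $U_c=\{u:\Delta_u(X^*+c)>Kd_u\}$.

For $c\in T\cap L$, the set $U_c$ is disjoint from $Z$. Apply Lemma 2.4 with the remaining elements in the order $O_U\setminus Z,\ T\cap L,\ O\cap Z$. □

## 4 Exchange + Prices + k-System

A large drop leaves a long interval of thresholds between the old and new priorities of an element. We exchange elements inside this interval.

**Definition.** Let $a$ be a small absolute constant. Put $b=\kappa=a^{1/3}$, $\omega=a^2$ and $\alpha=a/8$.

Draw $Y=X_s^L$ with $s$ uniform in $[0,a_1]$. For $u\in U$ and $c\in L\setminus Y$, put
$$H_{uc}=\Delta_u(Y+c)-\Delta_u(Y)=\Delta_c(Y+u)-\Delta_c(Y).$$
The pair has *mass* $y_uy_cH_{uc}$. It is an *edge* if the following hold.

- (E1) $\Delta_e(Y)\le\sqrt{a_1}\,d_e$ for $e=u,c$.
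- (E2) $H_{uc}\ge Kd_u$.
- (E3) $d_c\le2tw_c$ and $w_c\ge(t/n)\max_ef(\{e\})$.
- (E4) $w_u-\lambda_u\ge w_c-d_u/100$ and $d_u\ge\xi w_c$.

Let $N(e)$ be the neighbourhood of $e$. By (9) and (E1),
$$\bar d_u:=t\sum_{c\in N(u)}y_cH_{uc}\le(1+o(1))d_u,\qquad t\sum_{u\in N(c)}y_uH_{uc}\le(1+o(1))d_c .\tag{14}$$

An *option* on $u$, owned by $c\in N(u)$, has size $q_u=ty_uH_{uc}/(8d_u)$. Put $q_e=0$ if no option on $e$ has been created. Cancelling an option does not reset its size. Let $P$ contain each $u$ independently with probability $1-\exp(-q_u)$. The algorithm only averages over $P$.

**Algorithm 3: ExchangeSweep**

**Input:** $y$ and prices $\lambda$

1. Draw $Y$. Let $T$ consist of $Y$ and every element that has been in $S$.
2. Run a sweep, with the trials of Algorithm 2 on $L\setminus Y$, and with
$$p_e=\mathbb E_P\,g\big(e\mid T\cup(P\setminus(N(e)+e))\big)-\lambda_e-\sum_{u\in N(e)}q_ud_u .$$
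3. When $c\in L$ is inserted, cancel all existing options on $N(c)$.
4. Suppose $c$ was inserted by a trial at a threshold of at least $(1-\xi)w_c$. Create an option owned by $c$ on every $u\in N(c)\setminus T$ that had $\mathbb E_P\Delta_u(T\cup P-u)\le d_u/100$ just before the insertion.
5. The *window* of this option is $[w_c-H_{uc}/2,\ w_c-H_{uc}/4]$. While $\tau$ is in it, an independent Poisson clock rings with intensity $ty_u/(2d_u)$.
6. The option is *available* if it is not cancelled, $c\in S$ and $u$ is addable. If it rings while available, set $S\leftarrow S-c+u$.
7. **Return** $S$.

By (E2) and (E4), each window lies below the threshold at which its option was created, and each $u$ receives at most one option. The expected number of rings is $q_u$. By (14), (E3) and (E4), the possible options of one owner have total size at most $\eta^4$. Hence $T\setminus S$ has rate $o(1)$, and $P$ has rate $\alpha+o(1)$. Exchanges preserve $|S|$, so (4) still holds. So does (11).

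The last procedure in the library runs Algorithm 2 or Algorithm 3 with probability $1/2$ each. Its prices come from Lemma 1.2, applied to this mixture. In each branch $S$ therefore has rate $2+o(1)$. Below, $\Gamma$ refers to Algorithm 2 and all other quantities refer to Algorithm 3.

**Lemma 4.1.** If (12) holds and $\Gamma=\mathcal O(at)$, the expected mass of the edges is at least $1-\mathcal O(a^{1/3})$.

*Proof.* By (13), all pairs together have expected mass $1+o(1)$. We bound the mass lost to each condition in turn.

For (E1), inequality (9) bounds the loss by $\mathcal O(k\langle\Delta(Y)\rangle/(\omega\sqrt{a_1}))=o(1)$.

For (E2), let $X^*$ arrive over time. Consider the jumps of $\Delta_u$ that are smaller than $Kd_u$ and occur while $\Delta_u\le\sqrt{a_1}d_u$. They sum to at most $\min(\Delta_u(X^*),2Kd_u)$. By (13), the loss is $o(1)$.

For (E3), the loss is $o(1)$ by (14) and Lemma 2.2(c).

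For (E4), note that the remaining partners of $u$ have total intensity $\sum z_c=\mathcal O(1/K)$. An independent copy of $X_1^L$ thus contains a given partner $c$, and no other, with probability $(1-o(1))ty_c$. Applying (10) to this copy shows that pairs with $w_c>\theta_u$ have mass $\mathcal O(\kappa)$.

Among the other pairs, Lemma 3.1(c) and (14) show that the first inequality of (E4) fails on mass $\mathcal O(a/\kappa)$. If only the second fails, then $d_u<2\xi w_u$. Such pairs have mass $\mathcal O(k\xi\langle w^+\rangle_U)=o(1)$. □

**Definition.** At the end of the run, put $\bar\Delta_e=\mathbb E_P\Delta_e(T\cup(P\setminus(N(e)+e)))$. Let
$$\mathcal C=k\,\mathbb E\sum_{\text{cancelled}}q_ud_u,\qquad\mathcal R=\langle\Delta(T\cup P)-\bar\Delta\rangle_L\ge0,$$
$$\Gamma'=k\,\mathbb E[g(S|\emptyset)-\lambda(S)]-\langle w-\lambda\rangle+\mathbb ED(O\cup T\cup P).$$

**Lemma 4.2.** $\Gamma'\ge\langle\sigma\rangle+\mathcal C+\mathcal R-abt-\alpha t/50-o(t)$.

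*Proof.* Each insertion opens a place in $S$, and an exchange changes the occupant of a place. Write $g(S|Y)\le g(S|\emptyset)$ as the sum of the marginals of the final occupants, in the order of their places.

Consider the place opened by $e$. Let $T_e$ be the value of $T$ just before this. Let $R_e$ be the set of elements whose options exist at that moment and ring later. Given the history, $R_e$ is stochastically dominated by the current $P$. By step 3, the final occupants of earlier places lie in $T_e\cup(R_e\setminus N(e))$.

Charge to the place the marginal of $e$ with respect to this set, with $e$ removed, minus $\lambda_e$. In expectation this charge is at least $p_e$ plus the sum of $q_ud_u$ over the options that $e$ cancels.

If $u$ later replaces $e$, then (E4) shows that the true contribution is below this charge by at most
$$d_u/100+\Delta_u(T_e\cup R_e-u).$$
The clock of $u$ is independent of $R_e$. By step 4, the expected loss per option is at most $q_ud_u/50$. Since $P$ has rate $\alpha+o(1)$, we have $k\mathbb E\sum q_ud_u\le\alpha t+o(t)$. Accounting for the trials and using (4),
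$$k\mathbb E[g(S|\emptyset)-\lambda(S)]\ge\langle\beta\rangle+\mathcal C-abt-\alpha t/50-o(t).$$

The last term of the priorities has total $\mathcal O(t/K)=o(t)$, by (E2) and (14). Hence
$$\langle\beta\rangle\ge\langle w-\lambda\rangle+\langle\sigma\rangle-\langle\bar\Delta\rangle-o(t).$$
Finally $q_u\le\eta^4$ gives $\langle\bar\Delta\rangle+\mathcal R\le\mathbb ED(O\cup T\cup P)+o(t)$. □

**Lemma 4.3.** If (12) holds and $\Gamma,\langle\sigma\rangle=\mathcal O(at)$, then
$$\mathcal R\ge\big(1-\mathcal O(a^{1/3})\big)\alpha t,\qquad\langle\sigma\rangle+\mathcal C\ge\big(\tfrac1{16}-\mathcal O(a^{1/3})\big)\alpha t .$$

*Proof.* Note first that $\langle w-p^\infty\rangle_{\mathcal N\setminus T}=\mathcal O(t/\eta)$.

*Most edges yield options.* Condition on $c\in C$ and compare with the run in which $c\notin C$. An edge $(u,c)$ can fail to yield an option in three ways.

- The trial fails. By (11), (14) and (E3), this loses mass $\mathcal O(a/b)$.
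- The trial is too late. Then $c\in T$ or $w_c-p_c^\infty>\xi w_c$, which loses mass $o(1)$.
- The element $u$ fails the condition of step 4. Then at the end $u\in T$ or $\mathbb E_P\Delta_u(T\cup P-u)>d_u/100$. Lemma 3.3, applied to $T\cup P$, shows that this loses mass $o(1)$.

So for any $F_{uc}\in[0,2]$ determined by $y,\lambda,Y$,
$$k\,\mathbb E\sum_{\text{options}}q_ud_uF_{uc}\ge\alpha t\Big(\mathbb E\sum_{\text{edges}}y_uy_cH_{uc}F_{uc}-\mathcal O(a^{1/3})\Big).\tag{15}$$
For $F_{uc}=\bar d_u/d_u$, the expectation on the right is $k\langle\bar d^{\,2}/d\rangle_U$. By Cauchy–Schwarz and Lemma 4.1, it is at least $1-\mathcal O(a^{1/3})$.

*Options rarely overlap.* For $e\in L$, put
$$\pi_e=\sum_{u\in N(e)}q_u,\qquad\Theta_e=\sum_{u\in N(e)}q_uH_{ue}.$$
Call $e$ *regular* if at the end $e\notin T$ and $\pi_e\le\eta^2$. We claim that irregular elements contribute $o(t)$ to $\langle\Theta\rangle_L$.

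Given $y,\lambda,Y$, bound $\pi_e$ and $\Theta_e$ by giving every member of $C$ all its possible options. These bounds are sums over the independent events $c\in C$. Each summand for $\pi_e$ is at most $\eta^4$. So is the mean of the sum, because $t\,y(N(e))\le\eta^4$ by (14) and (E2)–(E4). Therefore $\langle\Theta\pi\rangle_L=\mathcal O(\eta^4t)$, which handles the case $\pi_e>\eta^2$.

Next, (14) and (E3) give
$$H_{ue}\le3w_e/\eta^4.\tag{16}$$
Since $\Pr[e\in T\mid y]=\mathcal O(\eta^4t)$, the elements of $T$ with $\pi_e\le\eta^2$ contribute $\mathcal O(\eta^2t)$. This proves the claim.

*The bound on $\mathcal R$.* If $u\in P\cap N(e)$ and $e\notin T$, then $\Delta_e(T\cup P)\ge H_{ue}$. The sets $P\cap N(e)$ and $P\setminus N(e)$ are independent. So for regular $e$,
$$\mathbb E_P\Delta_e(T\cup P)-\bar\Delta_e\ge(1-\eta^2)\Theta_e-\eta^2\bar\Delta_e .$$
Thus $\mathcal R\ge\langle\Theta\rangle_L-o(t)$. Here $\langle\Theta\rangle_L$ is the left side of (15) for $F_{uc}=\bar d_u/d_u$. This proves the first inequality.

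*Slack from exchanges.* For an edge $(u,c)$, call $e\in N(u)$ *earlier* if $w_e-H_{ue}/4\ge w_c-H_{uc}/4$. Put
$$\varphi_{uc}=\frac t{d_u}\sum_{e\text{ earlier}}y_eH_{ue}\le1+o(1).$$
By symmetry in $c$ and $e$, the mass-weighted average of $\varphi_{uc}$ over $c\in N(u)$ is at least $\bar d_u/(2d_u)$. Let $\ell_u$ be the fraction of its window during which the option on $u$ is available.

Suppose $u$ replaces $c$, and an earlier $e\notin T$ has $p_e\ge w_e-H_{ue}/8$ just before. Then $e$ was not addable on the interval $(w_e-H_{ue}/4,\ w_e-H_{ue}/8)$. Afterwards $p_e\le w_e-H_{ue}$. So this interval counts toward $\sigma_e$, and such intervals from different exchanges are disjoint. They total at most $w_e$, so elements that later enter $T$ cost only $o(t)$.

Dropping the requirement on $e$ just before the exchange costs at most
$$\langle\Theta\rangle_{\text{irregular}}+\eta^2\langle w-p^\infty\rangle_{L\setminus T}=o(t).$$
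Integrating the intensities of the clocks,
$$\langle\sigma\rangle_L\ge\tfrac k8\,\mathbb E\sum q_ud_u\ell_u\varphi_{uc}-o(t).\tag{17}$$

*Slack from unavailable options.* A cancelled option is counted in $\mathcal C$. Another option removes the owner with probability at most $\eta^4$. Options whose $u$ ends in $T$ contribute $o(t)$ to $k\mathbb E\sum q_ud_u$. This follows from (16), from $w_c\le w_u+d_u$, and from $\Pr[u\in T\mid y]=\mathcal O(t)$.

For every other option, we claim $\sigma_u\ge(1-\ell_u)H_{uc}/4$. This is immediate if $p_u^\infty$ lies below the window. Otherwise, $p_u^\infty\le w_u-\lambda_u-H_{uc}$ gives $w_u-\lambda_u>w_c+H_{uc}/2$. Until $c$ was inserted, $p_u\ge w_u-\lambda_u-d_u/100$, and that insertion occurred at a threshold of at most $w_c+d_u$. Hence $\sigma_u\ge H_{uc}/2-2d_u\ge H_{uc}/4$.

Thus $y_u\sigma_u\ge2kq_ud_u(1-\ell_u)$. Together with (17),
$$\langle\sigma\rangle+\mathcal C\ge\tfrac k8\,\mathbb E\sum q_ud_u\varphi_{uc}-o(t).$$
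Now (15) gives the second inequality. □

**Proposition 1.** For sufficiently small $a$, the mixture violates (1). Hence Theorem 1 holds.

*Proof.* Lemma 4.2 supplies the bound needed for (12) in the second branch, so (12) holds. Apply (8) to the set that equals $S\cup X$ in the first branch and $T\cup P$ in the second. The average of the two $D$-terms in $\Gamma$ and $\Gamma'$ is then at most $2t+\alpha t/2+o(t)$.

Lemmas 1.2 and 3.1(b) now give
$$k\mathbb Ef(S)\ge1-2\omega t-2t+\tfrac12\Big(\tfrac34\Gamma+\Gamma'-abt-\alpha t\Big)-o(t).$$
By (1),
$$\tfrac34\Gamma+\Gamma'\le(\alpha+ab+4\omega)t+o(t)=\big(1+\mathcal O(a^{1/3})\big)\alpha t .$$
Since $\Gamma\ge-o(t)$, Lemma 4.2 shows that $\Gamma,\langle\sigma\rangle=\mathcal O(at)$. Lemmas 4.2 and 4.3 then give
$$\Gamma'\ge\Big(1+\tfrac1{16}-\tfrac1{50}-\mathcal O(a^{1/3})\Big)\alpha t .$$
For small $a$ the last two displays are contradictory. □

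## 5 Lower Bound + k-System

**Definition.** Fix an integer $k\ge11$ and a small $\varepsilon>0$, and let $m\to\infty$. There are $m$ groups. Each has one *hub* and $k$ colours, with $\lceil8k/\varepsilon\rceil$ copies of each colour.

Let $S_i$ be the part of $S$ in group $i$. Let $\ell_i$ be the number of colours it meets, and let $h_i\in\{0,1\}$ indicate its hub. Put
$$f(S)=\sum_i\big(\gamma h_i+(1-h_i)\ell_i\big),\qquad\gamma=\frac{3k+1}{2k+2}.$$
This function is non-negative, normalized and submodular.

Each group independently has type H or C, with probability $1/2$ each. The planted set $O$ contains the hub of each H-group and one random copy of every colour in each C-group. Let $O'$ be the set of these copies. With probability $1-o(1)$, both $|O|\le(k+1)m/2+\varepsilon m$ and $f(O)\ge(k+\gamma)m/2-\varepsilon m$. Assume these inequalities.

Put $x_i=\min(\ell_i,2)$, and let $x_i'$ be the same quantity for $S\setminus O'$. Define $\Lambda_1^*$ and $\Lambda_2^*$ by summing the following terms over the nonempty groups.

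| | type H | type C |
|---|---|---|
| $\Lambda_1^*$ | $k$ | $2k-1$ |
| $\Lambda_2^*$ | $\max(kh_i,\ kx_i+\mathbf 1[x_i=2])$ | $\max(2kh_i,\ kx_i+x_i')$ |

Obtain $\Lambda_r$ from $\Lambda_r^*$ by averaging the two columns, with $x_i$ in place of $x_i'$. For $r=1,2$, let $\hat\Lambda_r$ be the median of $\Lambda_r$ and $\Lambda_r^*\pm\varepsilon m$. Also put
$$\Lambda_0(S)=\sum_i\big((\ell_i-2)^++(|S_i|-3)^+\big),\qquad\hat\Lambda_0(S)=\min\big(\Lambda_0(S),\ \Lambda_0(S\setminus O')+\varepsilon m\big).$$
Let $B=(k+1)m/2+3\varepsilon m$. The family $\mathcal I$ consists of the subsets of $O$ and the sets satisfying
$$|S|\le m,\qquad\hat\Lambda_0\le2\varepsilon m,\qquad\hat\Lambda_1\le B,\qquad\hat\Lambda_2\le B.\tag{18}$$

**Lemma 5.1.** $\mathcal I$ is a $k$-system.

*Proof.* All costs are monotone, so $\mathcal I$ is down-closed. One element raises $\hat\Lambda_1$ or $\hat\Lambda_2$ by at most $2k$. Let $S,T\in\mathcal I$, with no element of $T\setminus S$ addable to $S$. We show $|T|\le k|S|$.

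First let $T\subseteq O$. We may assume $S\not\subseteq O$ and $|S|<m$. Let $F_i$ be the set of addable elements of $O$ in group $i$. It suffices to show $|O|\le\sum_i(k|S_i|+|F_i|)$.

Suppose $\hat\Lambda_2>B-2k$. Then $\Lambda_2^*\ge|O|$. Each term of $\Lambda_2^*$ is at most $k|S_i|+|F_i|$. This is clear if $|S_i|\ge3$. If $|S_i|\le2$, it follows because these additions change no cost:

- the hub, in an H-group with two colours;
- any element of $O'$, in a C-group containing only its hub;
- the $O'$-copy of a colour already present.

Suppose instead that only $\hat\Lambda_1>B-2k$. Then $\Lambda_1^*\ge|O|$, and the same termwise bound holds. Indeed, a C-group with $|S_i|=1$ has $|F_i|\ge k-1$.

If neither inequality holds, every element outside the groups that $S$ meets is addable. Each group has at most $k$ elements of $O$, so the bound holds again.

Now let $T\not\subseteq O$, so $|T|\le m$. We may assume $|S|<m/k$ and $T\not\subseteq S$. Then $S$ satisfies (18), and only $\hat\Lambda_0$ can block an element. Thus $T\setminus S$ lies in the groups with $|S_i|\ge2$, and $2|S|\ge\Lambda_0(S)>2\varepsilon m-2$. Since $\Lambda_0(T\setminus O')\le2\varepsilon m\le3|S|$,
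$$|T|\le|S|+\tfrac{k+3}2|S|+3|S|\le k|S|.\qquad\square$$

**Proposition 2.** Theorem 2 holds.

*Proof.* Let $\mathcal I_0$ be defined by (18) without the hats. It does not depend on $O$.

Fix a set $S$. If $|S|\le m$, Chernoff bounds show that, with probability $1-e^{-\Omega(m)}$, both $|S\cap O'|\le\varepsilon m/(4k)$ and $|\Lambda_r^*-\Lambda_r|\le\varepsilon m$ for $r=1,2$. The hats then make no difference. Sets of size at most $\varepsilon m$ belong to $\mathcal I_0$. A larger set lies in $O$ with probability at most $2^{-\varepsilon m/k}$. So $\mathcal I$ and $\mathcal I_0$ agree on $S$ with probability $1-e^{-\Omega(m)}$.

Fix the random bits of an algorithm, and count its output as a query. Take a union bound over its run on $\mathcal I_0$. With probability $1-o(1)$, it has the same run on $\mathcal I$ and outputs a member of $\mathcal I_0$.

A nonempty group contributes $(3k-1)/2$ to $\Lambda_1$. Its contribution to $\Lambda_2$ is $k+\frac12$ with one colour and no hub, $\frac{3k}2$ with a hub and at most one colour, and $2k+\frac32$ with at least two colours. Checking these cases gives, on $\mathcal I_0$,
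$$f(S)\le\frac{\Lambda_1}{(k+1)(3k-1)}+\frac{\Lambda_2}{k+1}+\Lambda_0\le m\Big(\frac{3k}{2(3k-1)}+\mathcal O(\varepsilon)\Big).$$
Letting $m\to\infty$ and then $\varepsilon\to0$, the ratio is at least
$$\Big(1-\frac1{3k}\Big)(k+\gamma)=k+\frac76-\frac1{k+1}-\frac\gamma{3k}>k+\frac76-\frac3{2k}.\qquad\square$$
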